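# Lateral Error Growth in Vehicle Platoons with Onboard Sensing: Sharp Orders for Linear Control under Steering Delay and Gain Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle that steers along the recorded trail of its predecessor inherits that vehicle's path error. Such errors are known to accumulate under particular feedback-feedforward laws. This paper determines how fast they must accumulate under the best linear time-invariant (LTI) controllers. We use the linearized bicycle model at constant speed, with noise-free onboard measurements and no communication. The steering has a delay $d$, measured as a distance, and a gain known only up to an interval. Each follower sees the trail across the gap $\Delta$ to its predecessor.

We prove that there is a critical gap $\Delta_c$ such that the optimal worst-case gain from path curvature to lateral error among $n$ followers is $\Theta(n^2)$ for $\Delta<\Delta_c$ and $\Theta(\ln^2 n)$ for $\Delta>\Delta_c$. This holds in both the $\mathcal L_2$ norm and the peak norm. The controllers attaining these orders depend on $n$ and on position in the platoon. If all followers use the same controller, the gain must grow at least as a power of $n$, and for large $\Delta/d$ the best exponent is of order $\sqrt{d/\Delta}$.

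## 1. Introduction

String stability describes how errors propagate along a platoon (Swaroop and Hedrick, 1996). Its lateral form matters when the leader plans a path around an obstacle that the followers cannot see. Without vehicle-to-vehicle (V2V) communication, the plan reaches each follower only through the trail of the vehicle ahead.

Liu et al. (2020) showed that error feedback on this trail amplifies errors. Li et al. (2026a) compared vehicles at equal arc length and proved that a proportional-derivative law with feedforward cannot attenuate the lateral error. They interpreted this as a fundamental safety limitation of onboard sensing, and later proved a related result under disturbances (Li et al., 2026b). Kumar et al. (2026) added preview and actuator dynamics. They showed that their law accumulates error as a power of the platoon length even when it does not amplify, and concluded that leader information is needed. These studies leave two questions open:

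- Each treats one controller structure. Which limitations belong to onboard sensing itself?
- Safety depends on the size of the accumulated error. What is its smallest possible growth rate?

In longitudinal control, identical linear predecessor-following controllers amplify disturbances (Seiler et al., 2004) unless the time headway is large enough (Klinge and Middleton, 2009). The gap plays the role of headway here, so a threshold is to be expected. Pates (2024) avoided amplification with non-identical controllers, for exactly known plants without delay. His bandwidths shrink geometrically along the string, so that construction does not give accurate path tracking.

This paper answers both questions for LTI control of the linearized model with steering delay, uncertain steering gain and exact measurements. Its contributions are:

1. A lower bound of order $\ln^2 n$ for every gap and every choice of admissible controllers.
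2. A position-dependent design that attains this order above a critical gap, also with bounded disturbances on every follower.
3. Matching bounds of order $n^2$ below the critical gap.
4. Power-law bounds for identical controllers, with exponents of order $\sqrt{d/\Delta}$ for large gaps.

Section 2 formulates the problem, and Section 3 defines the error gain and states the results. Section 4 proves them. Section 5 gives a numerical illustration, and Section 6 concludes.

## 2. Formulation of the onboard sensing problem

### 2.1. Vehicle model

Let $l$ be arc length along the desired path, $\kappa$ its curvature, and $r''=\kappa$. For a vehicle with lateral error $e$ and heading error $\tilde\theta$, put $y=r+e$ and $\theta=r'+\tilde\theta$. At constant speed $v_x$, the linearized bicycle model is

$$
mv_x^2y''+c_0(y'-\theta)+c_1\theta'=C_f\delta_f,\qquad
I_zv_x^2\theta''+c_1(y'-\theta)+c_2\theta'=aC_f\delta_f .
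$$

Here $m$ and $I_z$ are the mass and yaw inertia, $a,b$ the axle distances, $C_f,C_r$ the cornering stiffnesses, and $\delta_f$ the wheel angle. Also $c_0=C_f+C_r$, $c_1=aC_f-bC_r$ and $c_2=a^2C_f+b^2C_r$. This is the model of Li et al. (2026a), with the curvature-rate term that they neglect retained.

With $s$ the Laplace variable of $l$, elimination gives $y=N_p\delta_f/(s^2D_p)$, where

$$
\begin{aligned}
N_p&=C_f\big(I_zv_x^2s^2+b(a+b)C_rs+(a+b)C_r\big),\\
D_p&=mI_zv_x^4s^2+v_x^2(mc_2+I_zc_0)s+C_fC_r(a+b)^2-mv_x^2c_1 .
\end{aligned}
$$

We assume $D_p(0)>0$, which holds at every speed for an understeering vehicle. Both polynomials are then Hurwitz. The heading $\theta=C_fs\,(amv_x^2s+(a+b)C_r)\,y/N_p$ is a stable causal filter of $y$, so measuring it adds no information.

Write the commanded wheel angle of follower $i$ as $(D_p/N_p)u_i$. The actuator delays this command by a distance $d>0$ and multiplies it by $1/(1+\delta_i)$. The unknown constants $\delta_i$ lie in $[-\rho,\rho]$, where $0<\rho<1$. Including a disturbance $w_i$, we obtain

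$$
(1+\delta_i)\,y_i''(l)=u_i(l-d)+w_i(l),\qquad i=1,\dots,n. \tag{1}
$$

The leader travels the desired path, so $y_0=r$. The lateral errors are $e_i=y_i-r$. The platoon starts on a straight road with zero errors.

### 2.2. Admissible controllers

At position $l$, a follower knows its own path up to $l$ and its predecessor's up to $l+\Delta$. A general LTI law is therefore $u_i=K_{ff,i}\,e^{\Delta s}y_{i-1}-K_{fb,i}\,y_i$, with both filters causal. Put

$$
h=\Delta-d,\qquad S_i=\frac{s^2}{s^2+e^{-ds}K_{fb,i}},\qquad F_i=\frac{e^{hs}K_{ff,i}}{s^2+e^{-ds}K_{fb,i}} .
$$

Then (1) becomes

$$
y_i=T_i\,y_{i-1}+\frac{S_i}{s^2(1+\delta_iS_i)}\,w_i,\qquad T_i=\frac{F_i}{1+\delta_iS_i}. \tag{2}
$$

Let $\mathcal A$ be the algebra of Laplace transforms of finite real measures on $[0,\infty)$ with finite first absolute moment.

**Definition 1.** A controller $(F,S)$ is *admissible* if:

1. $F\in e^{hs}\mathcal A$.
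2. $S-1\in\mathcal A$, its kernel is an integrable function supported on $[d,\infty)$, and $S(j\omega)=O(\omega^2)$ at $\omega=0$.
3. $1+\delta S(s)\ne0$ for $\operatorname{Re}s\ge0$ and $|\delta|\le\rho$.

These conditions describe a strictly proper feedback loop that is stable for every gain error, with feedforward of at most the second derivative of the trail. They cover the feedback-feedforward law of Li et al. (2026a) whenever it is robustly stabilizing. Conversely, every admissible pair is implemented by

$$
u_i=(1-S)u_i+e^{ds}F\,y_{i-1}''-e^{ds}(1-S)\,y_i'',
$$

which uses only available data. Since $S\to1$ at infinity, $|1+\delta S|$ is bounded below on the closed right half-plane, uniformly in $\delta$.

## 3. Lateral error gain

### 3.1. Definitions

For a transfer function $H$, let $\gamma_2(H)=\sup_\omega|H(j\omega)|$, and let $\gamma_\infty(H)$ be the total variation of its kernel. These are the induced $\mathcal L_2$ and $\mathcal L_\infty$ gains, and $\gamma_2\le\gamma_\infty$.

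Write $P_k=T_1\cdots T_k$. Without disturbances, $e_k=s^{-2}(P_k-1)\kappa$.

**Definition 2.** Fix $\gamma\in\{\gamma_2,\gamma_\infty\}$. The *lateral error gain* of a platoon is

$$
\max_{k\le n}\ \sup_{|\delta_1|,\dots,|\delta_n|\le\rho}\ \gamma\!\left(\frac{P_k-1}{s^2}\right).
$$

Its infimum over all admissible controllers is $\Gamma_n$. Its infimum when all followers use the same admissible controller is $\Gamma_n^{\rm id}$. In both cases the design may depend on $n$.

We prove lower bounds for $\gamma_2$ and upper bounds for $\gamma_\infty$, so every result holds in both norms.

**Definition 3.** For admissible $S$, put

$$
g_S(\omega)=\max_{|\delta|\le\rho}\ln\frac1{|1+\delta S(j\omega)|}\ge0,\qquad J(S)=\frac1\pi\int_{\mathbb R}\frac{g_S(\omega)}{\omega^2}\,d\omega .
$$

The *critical gap* is $\Delta_c=d+\inf_SJ(S)$.

### 3.2. Main results

Throughout, $\lambda=\ln(8/\rho)$ and $\sigma=\lambda/d$. Positive constants $c,C$ may depend on $\rho,d,\Delta$, but never on $n$, the vehicle index or the $\delta_i$.

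**Theorem 1.** *The critical gap satisfies*

$$
d\le\Delta_c\le\Big(1+\frac{4\sqrt\rho}{1-\rho}\Big)d. \tag{3}
$$

*(a) For every $\Delta$ and every $n>8e^{\pi\lambda}$,*
$$\Gamma_n\ge\frac{d^2\ln^2(n/8)}{2\pi^2\lambda^4}.$$

*(b) If $\Delta>\Delta_c$, then for all large $n$ there are admissible controllers such that, for all $|\delta_i|\le\rho$ and in either norm,*
$$\max_{k\le n}\|e_k\|\le C(\ln n)^2\,\|\kappa\|+C(\ln n)^{7/4}\max_i\|w_i\| .$$
*In particular, $\Gamma_n=\Theta(\ln^2n)$.*

*(c) If $\Delta<\Delta_c$, then, with an absolute constant $C_*$,*
$$\tfrac14(\Delta_c-\Delta)^2n^2\le\Gamma_n\le(C_*+o(1))(\Delta_c-\Delta)^2n^2 .$$

**Theorem 2.** *(a) If $\Delta\ge4d$, then for all large $n$,*
$$\Gamma_n^{\rm id}\ge c\,n^{\alpha_-},\qquad \alpha_-=\frac1{11\lambda}\sqrt{\frac d\Delta}.$$

*(b) If $\Delta\ge57d/(1-\rho)$, then a single controller, independent of $n$, gives*
$$\Gamma_n^{\rm id}\le C\,n^{\alpha_+},\qquad \alpha_+=\frac6{\sqrt{1-\rho}}\sqrt{\frac d\Delta}.$$

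The admissible class grows with $\Delta$, so Theorem 2(a) gives a power-law lower bound for every gap. Table 1 translates the results into platoon lengths.

**Table 1.** Optimal gain, and longest platoon for which $|\kappa|\le\bar\kappa$ guarantees $|e_k|\le\bar e$ in model (1) without disturbances, as $R=\bar e/\bar\kappa\to\infty$.

| Controllers | Gap | Optimal gain | Longest safe platoon |
|---|---|---|---|
| Arbitrary | $\Delta<\Delta_c$ | $\Theta(n^2)$ | $\Theta(\sqrt R)$ |
| Identical | $\Delta/d$ large | $n^{\Theta(\sqrt{d/\Delta})}$ | $R^{\Theta(\sqrt{\Delta/d})}$ |
| Arbitrary | $\Delta>\Delta_c$ | $\Theta(\ln^2n)$ | $\exp\Theta(\sqrt R)$ |

**Remark 1.** With V2V, every follower can track $r$ directly, and the gain is bounded in $n$. Above the critical gap, the cost of having no communication is therefore a factor of order $\ln^2n$. This cost requires model uncertainty: if $\rho=0$ and $\Delta\ge d$, then $F_i=1$ gives zero error.

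## 4. Lateral error gain analysis

We begin with three lemmas. For functions on the imaginary axis, a prime now denotes $d/d\omega$.

The first lemma is a sensitivity trade-off for delayed plants, in the spirit of Freudenberg and Looze (1987). Its proof uses the conformal-mapping approach to gain margins of Tannenbaum (1980).

**Lemma 3.** *Every admissible $S$ satisfies*
$$\int_{-\sigma}^{\sigma}\ln_+\frac1{|\rho S(j\omega)|}\,d\omega\le\frac{2\pi\lambda^2}{d}.$$

*Proof.* By Definition 1, $\rho S$ omits $(-\infty,-1]\cup[1,\infty)$. Off these rays, $f_0(z)=z/(1+\sqrt{1-z^2})$ is analytic and $|f_0(z)|\le\min(1,|z|)$. Let $f=f_0(\rho S)$.

Since $S-1=O(e^{-d\operatorname{Re}s})$, the function $e^{ds}(f-f_0(\rho))$ is bounded in the right half-plane. Its modulus is at most $2$ on the axis, and hence everywhere. Thus $|f(\sigma)|\ge\rho/2-2e^{-\lambda}=\rho/4$. The Poisson inequality gives

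$$
\frac1\pi\int_{\mathbb R}\frac{\sigma}{\sigma^2+\omega^2}\ln\frac1{|f(j\omega)|}\,d\omega\le\ln\frac4\rho\le\lambda .
$$

The integrand is nonnegative, and $\sigma/(\sigma^2+\omega^2)\ge1/(2\sigma)$ on $[-\sigma,\sigma]$. ∎

For peak gains we use the Carlson–Beurling inequality (Brenner et al., 1975). If $H$ is locally absolutely continuous on the axis and $H,H'\in\mathcal L_2$, then, with an absolute constant,

$$
\gamma_\infty(H)\le C\,\|H\|_2^{1/2}\|H'\|_2^{1/2}. \tag{4}
$$

**Lemma 4.** *Let $P$ be $C^1$ on the axis, with $P(0)=1$, $|P|\le A$ and $|P'|\le AL$. Suppose that for some constant $\alpha$,*
$$|P'-\alpha\omega|\le AL^3\omega^2\quad\text{for }|\omega|\le1/(2L).$$
*Then $\gamma_\infty((P-1)/s^2)\le CAL^2$, with $C$ absolute.*

*Proof.* Rescale to $L=1$. Evaluation at $\omega=1/2$ gives $|\alpha|\le3A$. For $|\omega|\le1/2$, the function $P-1-\alpha\omega^2/2$ is $O(A|\omega|^3)$ and its derivative is $O(A\omega^2)$. So $H=(P-1)/\omega^2$ and $H'$ are $O(A)$ there. Elsewhere both are $O(A/\omega^2)$. Apply (4). ∎

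**Lemma 5.** *Let $0<\varepsilon d<1/2$ and $V(s)=s/(s+\varepsilon e^{-ds})$. Then $V-1$ has an exponentially decaying kernel supported on $[d,\infty)$, and*

$$
|V(j\omega)|^2\le\frac{\omega^2}{(1-2\varepsilon d)\omega^2+\varepsilon^2}. \tag{5}
$$

*Proof.* A zero of $s+\varepsilon e^{-ds}$ with $\operatorname{Re}s\ge0$ would have $|s|\le\varepsilon$. Then $\operatorname{Re}e^{-ds}>0$, a contradiction. This retarded system is therefore exponentially stable, and $1-V=\varepsilon e^{-ds}/(s+\varepsilon e^{-ds})$ has the stated kernel. Finally, $|V|^{-2}=1+\varepsilon^2/\omega^2-2\varepsilon\sin(d\omega)/\omega$. ∎

*Proof of (3).* The lower bound holds because $J\ge0$. For the upper bound, take $S=V^2$ with $\vartheta=1-2\varepsilon d>\rho$. Then $\rho\sup|S|<1$, so $S$ is admissible, and

$$
g_S\le-\ln(1-\rho|S|)\le\ln\frac{\vartheta\omega^2+\varepsilon^2}{(\vartheta-\rho)\omega^2+\varepsilon^2}.
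$$

The identity

$$
\frac1\pi\int_{\mathbb R}\frac{\ln(1+A\omega^2)}{\omega^2}\,d\omega=2\sqrt A \tag{6}
$$

gives $J(S)\le2(\sqrt\vartheta-\sqrt{\vartheta-\rho})/\varepsilon$. Let $\vartheta\downarrow\rho$. ∎

### 4.1. Lower bounds for arbitrary controllers

If $\Gamma>0$ bounds the lateral error gain, then

$$
|P_k(j\omega)-1|\le\Gamma\omega^2\qquad\text{for all }k\le n,\ \omega\in\mathbb R,\ |\delta_i|\le\rho. \tag{7}
$$

Put $\omega_0=(2\Gamma)^{-1/2}$. For $|\omega|\le\omega_0$ we have $|P_k-1|\le1/2$, so the principal logarithm satisfies $|\operatorname{Log}P_k|\le\ln2$.

*Proof of Theorem 1(a).* Fix $|\omega|\le\omega_0$. No factor $1+\delta_iS_i$ meets $(-\infty,0]$. By continuity in $\delta=(\delta_1,\dots,\delta_n)$,

$$
\operatorname{Log}P_n|_{\delta}=\operatorname{Log}P_n|_{0}-\sum_i\operatorname{Log}(1+\delta_iS_i).
$$

Taking $\delta_i\in\{0,\rho\}$ shows that every subsum of the numbers $\operatorname{Log}(1+\rho S_i)$ has modulus at most $2\ln2$. Grouping by the signs of their real and imaginary parts gives $\sum_i|\operatorname{Log}(1+\rho S_i)|\le8\ln2$.

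Since $|\operatorname{Log}(1+z)|\ge\ln(1+|z|)\ge(\ln2)\min(1,|z|)$, we get $\sum_i\min(1,|\rho S_i|)\le8$. Concavity of the logarithm yields

$$
\frac1n\sum_i\ln_+\frac1{|\rho S_i(j\omega)|}\ge\ln\frac n8 .
$$

Integrating and applying Lemma 3 gives $\min(\omega_0,\sigma)\ln(n/8)\le\pi\lambda\sigma$. If $\ln(n/8)>\pi\lambda$, the minimum must be $\omega_0$, and the claim follows. ∎

*Proof of the lower bound in Theorem 1(c).* We use a robust form of the complementary sensitivity integral (Middleton, 1991). Let $\Phi=F_1\cdots F_n$. Maximizing over the $\delta_i$ in (7) gives

$$
\ln|\Phi(j\omega)|+\sum_ig_{S_i}(\omega)\le\ln(1+\Gamma\omega^2).
$$

By (7) with $\delta=0$, the kernel of $\Phi$ has mass one and first moment zero. Hence $\Phi(t)=1+o(t)$ as $t\downarrow0$. The Poisson inequality for $e^{-nhs}\Phi\in\mathcal A$ gives

$$
-nht+o(t)\le\frac t\pi\int_{\mathbb R}\frac{\ln(1+\Gamma\omega^2)-\sum_ig_{S_i}(\omega)}{t^2+\omega^2}\,d\omega .
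$$

Divide by $t$ and let $t\downarrow0$. Monotone convergence and (6) give $2\sqrt\Gamma\ge\sum_iJ(S_i)-nh\ge n(\Delta_c-\Delta)$. ∎

### 4.2. Controller design above the critical gap

At frequencies below order $1/\ln n$, repeated integral action makes the gain errors negligible. At higher frequencies, each follower attenuates slightly more than its gain error can amplify. This attenuation distorts the phase at low frequencies, and the distortion adds up along the platoon. We cancel it with all-pass filters shared among the followers.

The zeros of these filters lie on a curve around the passband, as do those of maximally flat filters (Shen and Strang, 1996). They must be ordered so that *every* partial product is accurate. The next lemma, a classical small-divisor estimate, supplies the order. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer.

**Lemma 6.** *Let $t_i=2\langle i\sqrt2\rangle$. Then $1-t_i\ge1/(8i)$. Suppose $f\in C[0,1]\cap C^2[0,1)$ satisfies $|f'(t)|\le A(1-t)^{-1/2}$ and $|f''(t)|\le A(1-t)^{-3/2}$. Then, for all $N$,*
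$$\Big|\sum_{i=1}^Nf(t_i)-N\int_0^1f\Big|\le CA .$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1(b).* Fix an admissible $S_0$ with $J(S_0)<h$. On the axis, $|S_0|\le C\min(1,\omega^2)$ and $|S_0'|\le C$.

**Step 1: feedback.** For a small constant $\beta\le1/(4d)$, set

$$
q=\lceil3\ln n\rceil+2,\qquad\varepsilon=\beta/q,\qquad L=6/\varepsilon,\qquad S=S_0V^q .
$$

All followers use this $S$. Write $x=L\omega$.

By (5), $|V|^k\le3$ for $k\le q+1$, and $|V|\le|x|/6$. From $1/V=1+\varepsilon e^{-ds}/s$ we obtain

$$
|1-V^q|\le\min\Big(4,\frac{3\beta}{|\omega|}\Big),\qquad|(V^q)'|\le\beta|V|^{q+1}\Big(\frac1{\omega^2}+\frac d{|\omega|}\Big).
$$

Consequently,

$$
|S|\le C\min(1,\omega^2)|V|^q,\qquad|S'|\le C|V|^q,\qquad|V|^q\le\frac{x^2}{n^3}\ \text{ if }|x|\le2. \tag{8}
$$

Also $|S-S_0|\le C\min(\omega^2,\beta)$, with $C$ independent of $\beta$. For small $\beta$, the maximum principle shows that $|1+\delta S|\ge c$ on the closed right half-plane, so $S$ is admissible. Moreover,

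$$
g_S\le g_{S_0}+C\min(\omega^2,\beta).
$$

The right side is independent of $n$, continuous, bounded and $O(\omega^2)$ at zero. Its integral against $1/(\pi\omega^2)$ is $J(S_0)+O(\sqrt\beta)$.

We can therefore fix $\beta$ and a smooth even function $g\ge g_S$, both independent of $n$, such that $g(0)=0$, $g$ is constant for large $|\omega|$, and

$$
J_g:=\frac1\pi\int_{\mathbb R}\frac{g(\omega)}{\omega^2}\,d\omega<h .
$$

From now on $L=\Theta(\ln n)$.

**Step 2: attenuation.** Let $\chi$ be even, zero on $[0,1]$ and one on $[2,\infty)$, with $\chi(1+t)=t^5/(t^5+(1-t)^5)$ for $0\le t\le1$. Then $\chi\in C^4$, and $t^5\le\chi(1+t)\le16t^5$ for these $t$. For a constant $\eta\in(0,1)$ chosen in Step 3, define

$$
\mu(\omega)=\chi(L\omega)\Big(g(\omega)+\frac\eta L\Big),\qquad G(s)=\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{s\,\mu(t)}{s^2+t^2}\,dt\Big).
$$

This is the outer function with $|G(j\omega)|=e^{-\mu(\omega)}$.

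Write $\mu(\omega)=g(\omega)+\eta/L-\tilde g(L\omega)/L$, where $\tilde g(x)=(1-\chi(x))(Lg(x/L)+\eta)$. The function $\tilde g$ is supported in $[-2,2]$ and is bounded in $C^3$ uniformly in $L\ge1$. Hence $\mu-\mu(\infty)$ is the Fourier transform of an even integrable function $\check\mu$ with $\int|t\,\check\mu(t)|\,dt\le C$. Since

$$
\log G(s)=-\mu(\infty)-2\int_0^\infty\check\mu(t)e^{-st}dt,
$$

we have $G\in\mathcal A$, and $|G'/G|\le C$ on the axis.

**Step 3: phase cancellation.** Put $z=Ls$ and

$$
\psi(z)=\log\big(e^{hs}G(s)\big)=\frac{hz}L-\frac2\pi\int_1^\infty\frac{z\,\mu(t/L)}{z^2+t^2}\,dt .
$$

This extends to an odd analytic function $\sum_{k\text{ odd}}\psi_kz^k$ on the unit disc, with real coefficients and continuous boundary values.

Define $M(\xi)=\pi^{-1}\operatorname{Im}\psi(e^{j\varphi})$, where $\xi=\sin\varphi$ and $0\le\varphi\le\pi/2$. At $z=e^{j\varphi}$,

$$
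\operatorname{Im}\frac z{z^2+t^2}=\frac{(t^2-1)\xi}{(1+t^2)^2-4t^2\xi^2}.
$$

The $\xi$-derivative of this expression is

$$
K_t(\xi)=\frac{t^2-1}2\Big[\frac1{(1+t^2-2t\xi)^2}+\frac1{(1+t^2+2t\xi)^2}\Big].
$$

For $t>1$ we have $0\le K_t\le(t+1)/(t-1)^3$ and $|\partial_\xi K_t|\le2t(t+1)/(t-1)^5$. Thus $\chi(t)K_t\le t^{-2}+Ct^{-3}$ and $\chi(t)|\partial_\xi K_t|\le Ct^{-3}$. Using $g\le C\min(1,\omega^2)$, we get

$$
\pi L\,\partial_\xi M=h-\frac2\pi\int_1^\infty\chi(t)\big(Lg(t/L)+\eta\big)K_t\,dt\ \ge\ h-J_g-C\eta-C\frac{\ln L}L .
$$

Fix $\eta$ small and take $n$ large. Then $c\le L\,\partial_\xi M\le C$ and $L|\partial_\xi^2M|\le C$ on $[0,1]$. In particular, $\nu:=M(1)=\Theta(1/L)$ is less than one.

Let $\Xi:[0,1]\to[0,1]$ be the inverse of $M/\nu$, and put $\zeta(t)=\sqrt{1-\Xi(t)^2}$. The bounds on $M$ give

$$
\zeta\ge c(1-t)^{1/2},\qquad|\partial_t\zeta|\le C(1-t)^{-1/2},\qquad|\partial_t^2\zeta|\le C(1-t)^{-3/2}. \tag{9}
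$$

Consider the all-pass filter

$$
B(z;\zeta)=\frac{z^2-2\zeta z+1}{z^2+2\zeta z+1},\qquad \log B(z;\cos\varphi)=-4\sum_{k\text{ odd}}\frac{\cos k\varphi}k\,z^k\quad(|z|<1).
$$

For $0<\zeta\le1$ it is stable, and its zeros and poles lie on the unit circle. For odd $k$, integration by parts and orthogonality give

$$
\int_0^{\pi/2}\cos k\varphi\;dM(\sin\varphi)=k\int_0^{\pi/2}M(\sin\varphi)\sin k\varphi\,d\varphi=\frac{k\psi_k}4 .
$$

Since $dM=\nu\,dt$, we obtain the exact cancellation

$$
\psi(z)+\nu\int_0^1\log B(z;\zeta(t))\,dt=0,\qquad|z|<1. \tag{10}
$$

Set $\zeta_i=\zeta(t_i)$ and

$$
X_k(s)=\big(e^{hs}G(s)\big)^k\prod_{i=1}^{\lfloor k\nu\rfloor}B(Ls;\zeta_i).
$$

For $|z|<1$ we have $X_k=e^{E_k(z)}$, where $E_k=k\psi+\sum_{i\le k\nu}\log B(\cdot\,;\zeta_i)$. The function $\log B$ and its first two $\zeta$-derivatives are $O((1-|z|)^{-4})$. Hence (9), (10) and Lemma 6 give, uniformly in $k$,

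$$
|E_k(z)|\le C(1-|z|)^{-4}. \tag{11}
$$

**Step 4: feedforward.** Let $W(z)=\big((1+z^2)/(1+z)^2\big)^6$. On the axis, $|W|\le1$ and $|W|\le C\big||x|-1\big|^6$.

Let $\tau_k$ be the $z$-derivative of $We^{E_k}$ at zero. It is real, and by (11) we have $|\tau_k|\le\tau$ for a constant $\tau>0$. Define $\Phi_0=1$ and, for $k\ge1$,

$$
R_k(z)=\frac{1+(2\tau-\tau_k)z}{1+2\tau z},\qquad\Phi_k(s)=R_k(Ls)\,W(Ls)\,X_k(s),\qquad F_k=\frac{\Phi_k}{\Phi_{k-1}} .
$$

Each $R_k$ is stable with stable inverse, and $1/2\le|R_k|\le3/2$ on the axis. So $F_k$ equals $e^{hs}G$ times a stable proper rational function, and $(F_k,S)$ is admissible. By construction, $\Phi_k(0)=1$ and $\Phi_k'(0)=0$.

**Step 5: response to curvature.** We have $P_k=\Phi_kY_k$, where $Y_k=\prod_{i\le k}(1+\delta_iS)^{-1}$. We check the hypotheses of Lemma 4.

The factors $R_k$ and $W$ are bounded and have $\omega$-derivatives $O(L)$. Since $\nu L\le C$,

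$$
|X_k|=e^{-k\mu},\qquad\Big|\frac{X_k'}{X_k}\Big|\le Ck\Big(1+\frac1{\big||x|-1\big|}\Big),\qquad|Y_k|\le e^{kg},\qquad\Big|\frac{Y_k'}{Y_k}\Big|\le Ck .
$$

For $|x|\le2$, (8) also gives $|Y_k-1|+|Y_k'|\le Cx^2/n^2$. There are three frequency ranges.

- For $|x|\ge2$, we have $|X_kY_k|\le e^{-\eta k/L}$ and $|(X_kY_k)'|\le Cke^{-\eta k/L}\le CL$.
- For $1<|x|<2$, we have $\mu\ge\eta(|x|-1)^5/L$, and so $|X_k'|\le CL(|x|-1)^{-6}$.
- For $|x|<1$, we have $|X_k|=1$, and Cauchy's estimate applied to (11) gives $|X_k'|\le CL(1-|x|)^{-5}$.

The zero of $W$ absorbs the singular factors in the last two ranges. Hence $|P_k|\le C$ and $|P_k'|\le CL$ everywhere.

For $|x|\le1/2$, (11) gives $|\Phi_k'''|\le CL^3$. Therefore $\Phi_k'=\Phi_k''(0)\,\omega+O(L^3\omega^2)$. Also

$$
P_k'-\Phi_k'=\Phi_k'(Y_k-1)+\Phi_kY_k'=O(L^3\omega^2).
$$

Lemma 4 now gives $\gamma_\infty((P_k-1)/s^2)\le CL^2$.

**Step 6: response to disturbances.** By (2), for $1\le i\le k$ the map from $w_i$ to $e_k$ is

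$$
H=\frac S{s^2}\,Z,\qquad Z=\frac{R_k}{R_i}\,\frac{X_k}{X_i}\,\frac{Y_k}{Y_{i-1}} .
$$

The factor $Z$ contains at most $(k-i)\nu+1$ all-pass filters. Put $A_{ik}=e^{-\eta(k-i)/(2L)}$.

For $|x|\ge2$, the estimates of Step 5 give $|Z|\le CA_{ik}$ and $|Z'|\le CLA_{ik}$. By (8), $|S/\omega^2|\le C/(1+\omega^2)$ and $|(S/\omega^2)'|\le C/\omega^2$.

For $|x|\le2$, we have $|Z|\le C$. An all-pass filter with parameter $\zeta$ has $\omega$-derivative at most $4L/\zeta$. Every parameter used is at least $cn^{-1/2}$, by (9) and Lemma 6. Hence $|Z'|\le Cn^{3/2}$, and (8) gives $|H|+|H'|\le C/n$.

Combining the two ranges,

$$
\|H\|_2\le C(A_{ik}+1/n),\qquad\|H'\|_2\le CL^{3/2}(A_{ik}+1/n).
$$

By (4), $\gamma_\infty(H)\le CL^{3/4}(A_{ik}+1/n)$. The sum over $i\le k$ is at most $CL^{7/4}$. ∎

**Remark 2.** The design can be summarized as follows.

(a) Every follower uses the same feedback, with $O(\ln n)$ added integrators, and the same preview filter $e^{hs}G$.

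(b) One follower in every $\Theta(\ln n)$ adds a second-order all-pass filter, whose damping is selected by an irrational rotation.

(c) Each follower applies a first-order correction, and the first also applies the notch $W$.

The functions $F_k$, $S$ and $P_k$ are bounded on the axis uniformly in $n$.

**Remark 3.** Errors in mass, inertia or tire stiffness replace $\delta_i$ by a stable proper rational function $\delta_i(s)$. Suppose $|\delta_i|\le\rho$ and $|\delta_i'|\le C$ on the axis. Then Theorem 1(b) still holds whenever $\Delta$ exceeds the upper bound in (3). Take $S_0$ from the proof of (3) and replace $g_S$ by $-\ln(1-\rho|S|)$. Since $|(\delta_iS)'|\le C|V|^q$, all estimates are unchanged.

### 4.3. Controller design below the critical gap

*Proof of the upper bound in Theorem 1(c).* Take the design of Subsection 4.2 for a gap $\Delta+D>\Delta_c$. Let

$$
\Lambda(z)=e^{-z}\,\frac{1+2z}{1+z}=1+O(z^2).
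$$

Then $\gamma_\infty(\Lambda)=3$, and $C_*:=\gamma_\infty((\Lambda-1)/z^2)$ is finite by Lemma 4.

Multiply $F_k$ by $\Lambda(kDs)/\Lambda((k-1)Ds)$. This factor is $e^{-Ds}$ times a stable proper rational function, so the new controller is admissible for the gap $\Delta$. The product $P_k$ becomes $\Lambda(kDs)P_k$. From $\Lambda P_k-1=(\Lambda-1)+\Lambda(P_k-1)$ we get

$$
\Gamma_n\le C_*D^2n^2+C_D\ln^2n ,
$$

where $C_D$ does not depend on $n$. Divide by $n^2$, let $n\to\infty$, and then let $D\downarrow\Delta_c-\Delta$. ∎

### 4.4. Identical controllers

A filter with finite preview and gain at most one cannot be extremely flat at zero frequency unless it is close to one on a wide band. This is related to order barriers for difference schemes (Iserles and Strang, 1983) and to boundary rigidity (Burns and Krantz, 1994). We prove a quantitative form and combine it with Lemma 3.

*Proof of Theorem 2(a).* Let $n\ge8$, and let $\Gamma\ge1$ satisfy (7), so that $\omega_0\le1$. Give all vehicles the same $\delta\in\{0,\rho\}$, and write $T=T^{(\delta)}=F/(1+\delta S)$.

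For $|\omega|\le\omega_0$, all powers $T^k$ with $k\le n$ lie within $1/2$ of $1$. By induction, $\operatorname{Log}T^k=k\operatorname{Log}T$. Together with (7), this gives

$$
|T-1|\le1/n\quad(|\omega|\le\omega_0),\qquad|T|\le(1+\Gamma\omega^2)^{1/n}\quad(\omega\in\mathbb R). \tag{12}
$$

Put $E=e^{-\Delta s}$ and $H=ET$. Both are bounded and analytic in the right half-plane. The function $(H-E)/(1+s/\omega_0)$ has modulus at most $2$ on the axis, and at most $1/n$ on the segment $|\omega|\le\omega_0$. This segment has harmonic measure $1/2$ at every point of the right semicircle $|s|=\omega_0$. Hence $|H-E|\le3n^{-1/2}$ on that semicircle.

Let $p=\lceil5\lambda\sqrt{\Delta/d}\,\rceil$. Since $\Delta\ge4d$ and $\lambda>2$, we have $20\le p\le5.25\lambda\sqrt{\Delta/d}$. Let $Q$ be the Taylor polynomial of degree $p$ of $e^{\Delta s/2}$, and define

$$
\|f\|_*^2=\int_{|\omega|>\omega_0}\frac{|f|^2}{\omega^{2p+2}}\,d\omega,\qquad\epsilon_n=n^{-1/2}\omega_0^{-2p-1}.
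$$

On the axis,

$$
|\bar Q-HQ|^2-|\bar Q-EQ|^2=|Q|^2(|H|^2-1)-2\operatorname{Re}\big((H-E)Q^2\big). \tag{13}
$$

We integrate (13) against $\omega^{-2p-2}$ over $|\omega|>\omega_0$.

In this range, $|Q|\le C|\omega/\omega_0|^p$. By (12) and Bernoulli's inequality, $|H|^2-1\le(8/n)(1+\Gamma\omega^2)^{1/4}\le(C/n)|\omega/\omega_0|^{1/2}$. So the first term on the right contributes at most $C\epsilon_n$.

For the second term, $(H-E)Q^2/s^{2p+2}$ is $O(|s|^{-2})$ at infinity in the right half-plane. Cauchy's theorem moves its integral to the semicircle, where it is $O(\epsilon_n)$.

Thus $\|\bar Q-HQ\|_*^2\le\|\bar Q-EQ\|_*^2+C\epsilon_n$. Since $|1-T|=|H-E|$ on the axis,

$$
\|(1-T)Q\|_*^2\le4\|\bar Q-EQ\|_*^2+C\epsilon_n. \tag{14}
$$

Taylor's formula gives

$$
|Q-e^{j\Delta\omega/2}|\le\frac{2|\Delta\omega/2|^p}{p!}\min(1,|\Delta\omega/2|).
$$

As $|\bar Q-EQ|\le2|Q-e^{j\Delta\omega/2}|$, it follows that $\|\bar Q-EQ\|_*^2\le64(\Delta/2)^{2p+1}/(p!)^2$.

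Set $\Omega=2p/(e^2\Delta)$, which is at most $\sigma$. Then $(\Delta\Omega/2)^p/p!\le e^{-p}$, and $|Q|\ge1/2$ for $|\omega|\le\Omega$. From (12) and (14),

$$
\frac1{2\Omega}\int_{-\Omega}^\Omega|1-T|^2\,d\omega\le70\,p\,e^{-2p}+C\epsilon_n .
$$

The identity $\rho S\,T^{(\rho)}=T^{(0)}-T^{(\rho)}$ implies

$$
\min(1,|\rho S|)\le2|1-T^{(0)}|+2|1-T^{(\rho)}| .
$$

So the mean of $\min(1,|\rho S|)^2$ over $[-\Omega,\Omega]$ is at most $1120\,pe^{-2p}+C\epsilon_n\le\frac12e^{-p}+C\epsilon_n$.

If this mean were at most $e^{-p}$, Jensen's inequality would give

$$
\int_{-\Omega}^\Omega\ln_+\frac1{|\rho S|}\,d\omega\ge p\,\Omega\ge\frac{50\lambda^2}{e^2d}>\frac{2\pi\lambda^2}d ,
$$

contrary to Lemma 3. Therefore $\epsilon_n\ge c$, that is, $\Gamma\ge cn^{1/(2p+1)}$. Finally, $2p+1\le11\lambda\sqrt{\Delta/d}$. ∎

*Proof of Theorem 2(b).* Put

$$
p=\Big\lfloor\sqrt{\frac{(1-\rho)h}{14d}}\Big\rfloor\ge2,\qquad\varepsilon=\frac{1-\rho}{4pd},\qquad b_0=\frac{\sqrt3}\varepsilon .
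$$

Take $S=V^{2p}$ and $F=1-U$, where

$$
U(j\omega)=\Big(1-\frac{\sin^2b_0\omega}{b_0^2\omega^2}\Big)^p .
$$

This $F$ is an iterated form of Tukey's (1977) twicing. Its kernel is supported in $[-2pb_0,2pb_0]$, and $2pb_0\le h$.

Since $\sin^2t/t^2\le1/(1+t^2/3)$, we have $(\omega^2/(\omega^2+\varepsilon^2))^p\le U\le1$. By (5) and $(1-2\varepsilon d)^p\ge(1+\rho)/2$,

$$
\rho|S|\le\rho_1U,\qquad\rho_1=\frac{2\rho}{1+\rho}<1 .
$$

The controller is therefore admissible. With $t=\min(1,|\omega|)$,

$$
|T_i|\le\frac{1-U}{1-\rho_1U}\le e^{-ct^{2p}},\qquad|T_i'|\le Ct^{2p-1}.
$$

Hence $|P_k|\le1$ and $|P_k'|\le Ck\,t^{2p-1}e^{-c(k-1)t^{2p}}$.

Let $L=n^{1/(2p)}$. Then $|P_k'|\le CL$ everywhere, and $|P_k'|\le CL^3\omega^2$ for $|\omega|\le1/L$. Lemma 4 bounds the gain by $Cn^{1/p}$. The assumption on $\Delta$ gives $1/p\le\alpha_+$. ∎

## 5. Numerical illustration

The Lincoln MKZ used by Li et al. (2026a) has $aC_f<bC_r$, so Subsection 2.1 applies at every speed. Take their speed of 10 m/s, and assume a steering delay of 0.1 s and $\rho=0.2$. Then $d=1$ m, and (3) gives $\Delta_c\le3.24$ m. This is less than one vehicle length, so such a platoon operates above the critical gap.

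This calculation only locates the threshold. The growth laws are asymptotic, their constants have not been optimized, and the design has not been simulated.

## 6. Conclusion

Under steering delay and gain uncertainty, no admissible LTI controllers using only onboard sensing keep the lateral error gain bounded in the platoon length. Above the critical gap, however, the unavoidable growth is only of order $\ln^2n$. In that regime, power-law accumulation is forced by the use of identical controllers, and it can be avoided without leader information. Below the critical gap, the optimal growth is quadratic.

The results concern the linearized model with exact measurements. Sensor errors and adaptive or other nonlinear controllers are not covered, and the growth order at $\Delta=\Delta_c$ remains open.

## Appendix A. Proof of Lemma 6

If $k'$ is the integer nearest to $k\sqrt2$, then $|2k^2-k'^2|\ge1$, and so $\langle k\sqrt2\rangle\ge1/(4k)$. In particular, $1-t_i\ge\langle2i\sqrt2\rangle\ge1/(8i)$.

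The cosine coefficients of $f$ are

$$
f_k=2\int_0^1f(t)\cos\pi kt\,dt=-\frac2{\pi k}\int_0^1f'(t)\sin\pi kt\,dt .
$$

Estimate the last integral directly on $[1-1/k,1]$, and integrate by parts once more on $[0,1-1/k]$. This gives $|f_k|\le CAk^{-3/2}$, so the cosine series converges absolutely to $f$.

Since $\cos\pi kt_i=\cos(2\pi ki\sqrt2)$, summing geometric series yields

$$
\Big|\sum_{i=1}^Nf(t_i)-N\int_0^1f\Big|\le CA\sum_{k\ge1}\frac{k^{-3/2}}{\langle k\sqrt2\rangle}.
$$

The points $k\sqrt2$ with $0\le k<2K$ are $1/(8K)$-separated modulo one. Hence $\sum_{K\le k<2K}\langle k\sqrt2\rangle^{-1}\le CK\ln(2K)$. Summing over $K=1,2,4,\dots$ shows that the series converges. ∎
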